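# A Gauss–Markov Theorem for Linear Regression with User-level Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression under user-level differential privacy (DP) when users differ in how much data they hold, which directions their data cover, and how much privacy they require. We prove a private analogue of the Gauss–Markov theorem: every private estimator, however nonlinear or biased, yields an unbiased linear estimator of comparable error on which each user has small influence. For every design, this bounds the minimax error from below by the value of a convex program. When no user dominates a direction, our algorithm WREN attains the bound up to a factor $O(\sqrt{\log M\log(1/\delta)})$, where $M$ is the number of users. For arbitrary designs and constant $\varepsilon$, a second estimator attains it up to logarithmic factors in the error and in the privacy budget. Neither gap contains a power of the dimension, the sample sizes or the condition number. The model has Gaussian noise and a public lower bound on each user's Gram matrix.

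## 1 Introduction

User-level DP protects everything that one person contributes to a dataset. Contributions are rarely equal: some people rate thousands of items and others a handful, and different people rate different items. An estimator that relies on the most informative users must add more noise to hide them. Deciding how much to rely on each user is the *contribution bounding* problem (Amin et al., 2019).

Several solutions have been proposed. Epasto et al. (2020) optimize the weights of a linear regression estimator and show that this beats capping the number of samples per user. Cummings et al. (2022) show that a weighted average is nearly optimal among unbiased estimators of a one-dimensional mean. Krichene et al. (2023) optimize the allocation of privacy budgets across tasks when users join tasks at random, and leave heterogeneous users to future work. Cyffers and Ziani (2026) point out that for unequal privacy budgets, no characterization of near-optimal estimators is known even for linear regression. To our knowledge, this leaves the following question open.

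> Given the users' designs and privacy budgets, what is the smallest error of any private estimator, and does some weighting scheme attain it?

We answer it by building on two ideas from the work of Huang et al. (2023) on federated bandits. Their algorithm ROBIN collects only local least-squares estimates and winsorizes them, so that its noise follows the typical fluctuation of an estimate. Their lower bound integrates by parts over a prior without boundary. This shows that the users' influences on an accurate estimator sum to about one, while privacy caps each influence. We turn both ideas into statements about matrices, and they then lead to the same optimization problem. Three difficulties have to be overcome.

First, a single number cannot describe the influence of a user whose data are precise in some directions and useless in others. The lower bound has to find the right geometry for each design.

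Second, heterogeneous local estimates do not lie in a common small ball. The center around which they are clipped depends on the data, and moving it changes how the other users are clipped.

Third, precise data are of limited use if no other user can corroborate them. This restricts groups of users, and per-user influence does not detect it.

**Table 1.** Optimality guarantees for private estimation with heterogeneous data.

| Work | Setting | Compared against | Gap |
|---|---|---|---|
| Epasto et al. (2020) | regression, public designs | sample caps | n/a |
| Cummings et al. (2022) | mean, $d=1$ | unbiased private estimators | logarithmic |
| Krichene et al. (2023) | multi-task, random membership | other task weights | n/a |
| Chen et al. (2025) | item-level, any covariate law | all private estimators | $\mathrm{poly}(d)$ |
| Theorems 3.2 and 4.1 | no dominant user, any budgets | all private estimators | $\sqrt{\log M\log(1/\delta)}$ |
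| Theorems 3.3 and 4.1 | every design, common budget | all private estimators$^*$ | $\varepsilon^{-3/2}\log(1/\delta)\sqrt{\log M}$ |

$d$: dimension. $M$: number of users. $*$: with budget $\varepsilon/(9\log(1/\delta))$.

Our contributions are as follows, and Table 1 compares them with earlier work.

First, we give the algorithm WREN. It privatizes a matrix-weighted average of local estimates, with weights and noise covariance chosen by a semidefinite program. For identical users it needs only $O(\log(1/\delta)/\varepsilon)$ of them, in any dimension. A second, less efficient estimator covers all designs.

Second, we prove a matching lower bound. It holds for every design and every vector of budgets, and it loses only an absolute constant.

Third, we derive two consequences. Splitting each user's budget across tasks is nearly optimal for any public pattern of participation without a dominant user. In contrast, giving each user a single weight can lose a polynomial factor in $d$.

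## 2 The Private Regression Framework

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\langle G,H\rangle=\operatorname{tr}(G^\top H)$, and $\dagger$ for the pseudo-inverse. For $w\in\mathbb R^M$ and $K\subseteq[M]$, let $w(K)=\sum_{i\in K}w_i$ and $w_{\min}=\min_iw_i$. The letter $C$ denotes absolute constants.

### 2.2 The Regression Model

User $i\in[M]$ holds a fixed design matrix $F_i$ with $d$ columns, and responses $b_i=F_i\theta+\eta_i$. The parameter $\theta\in\mathbb R^d$ is unrestricted, and the $\eta_i$ are independent standard Gaussian vectors. The goal is to estimate $Q\theta$ in Euclidean norm, for a given nonzero $Q\in\mathbb R^{q\times d}$. This covers parameter error, prediction error and single contrasts.

The server knows a *floor* $V_i\succeq0$ for each user. Accuracy is required whenever $F_i^\top F_i\succeq V_i$ for all $i$. If the designs are public, as in Epasto et al. (2020), one takes $V_i=F_i^\top F_i$. The diversity condition of Huang et al. (2023) leads to floors that all equal one multiple of the identity. Our floors may be unequal, singular and non-commuting.

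Let $X_i=V_i^{1/2}$. Our algorithms use only the rescaled local estimates $y_i=X_i(F_i^\top F_i)^\dagger F_i^\top b_i$. When the floors hold,

$$y_i=X_i\theta+\xi_i,\tag{1}$$

where the $\xi_i$ are independent centered Gaussians with covariance $\preceq I$. Stacking the blocks gives $y=X\theta+\xi$. A linear estimator $Ay=\sum_iA_iy_i$ is unbiased if $AX=Q$. Its mean squared error is then at most $\|A\|_F^2$.

### 2.3 User-level Differential Privacy

Fix budgets $\varepsilon=(\varepsilon_1,\dots,\varepsilon_M)\in(0,1]^M$ and $0<\delta\le1/100$. A scalar $\varepsilon$ means that all budgets are equal.

**Definition 2.1 (User-level DP).** An estimator $\hat\mu$ is $(\varepsilon,\delta)$-private if, for every $i$, all datasets $\mathcal D,\mathcal D'$ that differ only in $(F_i,b_i)$, and every event $E$,
$$\mathbb P[\hat\mu(\mathcal D)\in E]\le e^{\varepsilon_i}\,\mathbb P[\hat\mu(\mathcal D')\in E]+\delta .$$

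Privacy is required for all datasets, including those that violate the floors.

**Definition 2.2 (Minimax error).** $R(\varepsilon,\delta)$ is the infimum of all $r$ for which some $(\varepsilon,\delta)$-private estimator satisfies $\mathbb P[\|\hat\mu-Q\theta\|\le r]\ge0.9$ for every $\theta$ and all designs that meet the floors.

### 2.4 Two Convex Programs

The classical Gauss–Markov problem minimizes $\|A\|_F^2$ subject to $AX=Q$. We add a noise covariance $\Sigma\succ0$ that must hide the typical contribution of each user:

$$\Phi(\varepsilon)^2=\inf\Big\{\|A\|_F^2+\operatorname{tr}\Sigma\ :\ AX=Q,\quad\|\Sigma^{-1/2}A_i\|_F\le\varepsilon_i\ \ \forall i\Big\}.\tag{2}$$

By Schur complements, (2) is a semidefinite program of polynomial size.

The second program has the same objective and the same constraint $AX=Q$. For every group $K\subseteq[M]$ with $\varepsilon(K)\le1$, it also requires a matrix $A^K$ with

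$$A^KX=Q,\qquad A^K_i=0\ \ \forall i\in K,\qquad\|\Sigma^{-1/2}(A-A^K)\|_F\le\varepsilon(K).\tag{3}$$

In words, the noise must hide the difference between $Ay$ and some unbiased estimator that ignores the group. We denote the value by $\Psi(\varepsilon)^2$, which is infinite if the program is infeasible. Taking singletons in (3) shows that $\Phi\le\Psi$.

Both values are unchanged if $X_i$ is any matrix with $X_i^\top X_i=V_i$. Indeed, $X_i=U_iV_i^{1/2}$ for a partial isometry $U_i$. Multiplying the $i$-th blocks on the right by $U_i$ or $U_i^\top$ transfers feasible points without increasing any norm.

## 3 Algorithm Design and Analysis

### 3.1 Challenges of Winsorizing Heterogeneous Estimates

Given a feasible point of (2), we would like to release $Ay$ plus Gaussian noise with covariance proportional to $\Sigma$. This is not private, because $y_i$ is unbounded. The residuals $y_i-X_iv$ must first be clipped around some center $v$.

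A privately released center would be too inaccurate. For $V_i=I$, its error is of order at least $d/(M\varepsilon)$, whereas a typical residual has norm $\sqrt d$. We therefore keep the center secret and prove that it is stable. The difficulty is feedback: a change in one user moves the center, which changes the clipped values of other users, which moves the center again.

### 3.2 An Additional Assumption

Let $\ell=8\log(1/\delta)$ and $k=68\ell$.

**Assumption 3.1 (No dominant user).** For every $i$, $\ kV_i\preceq\sum_j\varepsilon_jV_j$.

With equal budgets, this says that each user's leverage is at most $\varepsilon/k$. It does not require any user to cover all directions. For identical users it reads $M\ge k/\varepsilon$. We remove the assumption in Section 3.5.

### 3.3 The WREN Algorithm

Winsorized REweighted regressioN (WREN) takes a feasible point $(A,\Sigma)$ of (2).

**Centering operator.** Let $w_i=\varepsilon_i/k$ and $T=\sum_iw_iV_i$. Set $P_i=w_iT^\dagger X_i^\top$ and $Py=\sum_iP_iy_i$. The matrices $H_{ji}=X_jT^\dagger X_i^\top$ describe how user $i$ affects the fitted values of user $j$.

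**Clipping norms.** Let $B_i$ be the matrix $\Sigma^{-1/2}A_i/\varepsilon_i$ stacked on top of $I_d/\sqrt d$. Define the norm

$$N_i(u)=\max_{s\ge0}\ \max_{j_1,\dots,j_s\in[M]}2^{-s}\big\|B_{j_s}H_{j_sj_{s-1}}\cdots H_{j_1j_0}u\big\|,\qquad j_0=i,\tag{4}$$

and the seminorm $\|v\|_*=\max_jN_j(X_jv)$. The term $s=0$ measures the direct effect of a residual on the output. The other terms measure its effect through chains of $s$ further users.

**Winsorization.** For a center $v$ and a radius $\rho$, let $Y^\rho(y,v)$ have blocks
$$X_iv+(y_i-X_iv)\min\Big\{1,\frac{2\rho}{N_i(y_i-X_iv)}\Big\}.$$

**Algorithm 1 (WREN).** Set $\tau=12\big(1+\sqrt{2\log(50M)}\big)$ and $\sigma=16\tau\sqrt{2\log(2/\delta)}$.

1. Set $v\leftarrow Py$ and $\rho\leftarrow\max\{\tau,\max_jN_j(y_j-X_jv)\}$.
2. While $\rho>\tau$, set $v\leftarrow PY^\rho(y,v)$ and then $\rho\leftarrow\max\{\tau,\rho/2\}$.
3. Repeat $v\leftarrow PY^\tau(y,v)$ for $L=\lceil\log_2(2/w_{\min})\rceil$ rounds. Call the result $\bar v$, and set $\bar y=Y^\tau(y,\bar v)$.
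4. If $\|P\bar y-\bar v\|_*>\tau/4$, set $D(y)=\ell$. Otherwise set
$$D(y)=\min\Big\{\ell,\ \inf_{t\ge0}\Big[\ell t+\varepsilon\big(\{j:N_j(y_j-X_j\bar v)>(1+t)\tau/4\}\big)\Big]\Big\}.$$
5. If $D(y)+\mathrm{Lap}(4)>\ell/2$, output $0$. Otherwise output $A\bar y+\sigma\Sigma^{1/2}g$, where $g\sim N(0,I_q)$.

### 3.4 Error Analysis

**Theorem 3.2.** Under Assumption 3.1, WREN (i) is $(\varepsilon,\delta)$-private, and (ii) has error at most $5\sqrt{\|A\|_F^2+\sigma^2\operatorname{tr}\Sigma}$ with probability at least $0.9$. Hence
$$R(\varepsilon,\delta)\le C\sqrt{\log(2M)\log(1/\delta)}\ \Phi(\varepsilon).$$

*Proof sketch.* The factor $2^{-s}$ in (4) pays for a union bound over all chains, so on typical data nothing is clipped and $D(y)=0$. On arbitrary data, $D(y)<\ell$ certifies that the clipped users have small total weight. The iteration is then a contraction in $\|\cdot\|_*$, and replacing user $i$ moves the center by $O(w_i\tau)$. This bounds the sensitivity of both $D(y)$ and $A\bar y$. Appendix A gives the full proof.

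*Remark (running time).* A term of depth $s$ in (4) is at most $2^{-s}\sqrt2\|u\|$, and the term of depth $0$ is at least $\|u\|/\sqrt d$. So only $s\le\log_2\sqrt{2d}$ matters, and the norms can be evaluated in quasi-polynomial time. If Assumption 3.1 holds with $kd^c$ in place of $k$, for a fixed $c>0$, then $\|H_{ji}\|\le d^{-c}$. Depth $\lceil1/(2c)\rceil$ then suffices, and the time is polynomial.

### 3.5 Arbitrary Designs

Without Assumption 3.1, $\Phi$ can be far too optimistic. Take $d=Q=1$ and $V_2=\dots=V_M=1$, and let $V_1\to\infty$. Then $\Phi\to0$, but $\sqrt2\,\Psi\ge1/\sqrt{M-1}$, because $A^{\{1\}}$ must do without the first user. The program $\Psi$ accounts for such effects.

**Theorem 3.3.** Let all budgets equal $\varepsilon$, and let $\varepsilon'=\varepsilon/(9\log(1/\delta))$. For all floors and every $Q$,
$$R(\varepsilon,\delta)\le C\,\varepsilon^{-3/2}\log(1/\delta)\sqrt{\log(2M)}\ \Psi(\varepsilon').$$

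The estimator, given in Appendix B, again returns $Ay$ plus Gaussian noise on typical data. We do not claim that it is efficient.

*Remark (the factor $\log(1/\delta)$).* Suppose $\delta\le\varepsilon^2$ and $M\le\log(1/\delta)/(4\varepsilon)$, so that $Me^{M\varepsilon}\delta\le1/e$. By group privacy, the output of an accurate estimator on one fixed dataset would fall in every ball $\{\mu:\|\mu-Q\theta\|\le r\}$ with probability bounded away from zero. This is impossible, so $R=\infty$. Hence Assumption 3.1 has the right order for identical users. The change of budget in Theorem 3.3 is also needed, since for $V_i=I$ the value $\Psi(\varepsilon)$ is finite as soon as $M>1/\varepsilon$.

## 4 Lower Bound under User-level DP

**Theorem 4.1 (Private Gauss–Markov theorem).** If $\delta\le\varepsilon_{\min}/(100q)$, then for all floors and every $Q$,
$$R(\varepsilon,\delta)\ \ge\ \Psi(\varepsilon)/540\ \ge\ \Phi(\varepsilon)/540 .$$
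This holds even if the designs are known, $F_i^\top F_i=V_i$, and only the responses are protected.

*Proof sketch.* We draw $\theta$ from a nearly flat Gaussian prior and truncate the estimator's error smoothly. Let $A$ be the normalized cross-covariance of this error with the noise $\xi$. Integration by parts gives $AX=Q$, which is the matrix form of the identity of Huang et al. (2023). Bessel's inequality bounds $\|A\|_F$. We build $\Sigma$ from the second moment of the truncated error, so the estimator itself supplies the geometry. To obtain (3), we apply a fingerprinting argument to the part of a group's data that the other users cannot predict. Appendix C gives the full proof.

**Corollary 4.2.** Under Assumption 3.1 and $\delta\le\varepsilon_{\min}/(100q)$,
$$\Phi(\varepsilon)/540\le R(\varepsilon,\delta)\le C\sqrt{\log(2M)\log(1/\delta)}\ \Phi(\varepsilon).$$

*Remark.* For every design and constant $\varepsilon$, Theorems 3.3 and 4.1 place $R$ between $\Psi(\varepsilon)$ and $\Psi(\varepsilon')$, up to logarithmic factors. The upper bounds protect designs and responses, while the lower bound protects only responses. So the characterization applies to both notions of privacy.

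## 5 Consequences for Contribution Bounding

Suppose first that there are $d$ tasks, each with an unknown mean, and that user $i$ has $n_{ia}$ samples for task $a$.

**Proposition 5.1 (Budget splitting).** Let $V_i=\operatorname{diag}(n_{i1},\dots,n_{id})$ and $Q=\operatorname{diag}(c_1,\dots,c_d)\succ0$. With sums restricted to $n_{ia}>0$,
$$\Phi^2=\inf_{p,\ s>0}\Big\{\sum_ac_a^2\Big(\sum_i\frac{p_{ia}^2}{n_{ia}}+s_a\Big):\ \sum_ip_{ia}=1\ \ \forall a,\quad\sum_a\frac{p_{ia}^2}{n_{ia}s_a}\le\varepsilon_i^2\ \ \forall i\Big\}.$$
In particular, if $V_i=n_iI$ and $Q=I$, then
$$\Phi^2=\min_{\sum_ip_i=1}\ d\sum_i\frac{p_i^2}{n_i}+d^2\max_i\frac{p_i^2}{n_i\varepsilon_i^2}.$$

Under the conditions of Corollary 4.2, it is therefore nearly optimal to use one weighted average per task, with independent noise, and to divide each $\varepsilon_i^2$ among the tasks. For $d=1$ and equal budgets, the last formula is the objective of Cummings et al. (2022) for identically distributed samples, up to logarithms. Here it bounds biased estimators as well.

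It matters that a user's weight may vary with the direction.

**Proposition 5.2 (One weight per user is not enough).** Let $\varepsilon=1$, $m=\lceil k\rceil$ and $d>m$. There are floors $V_i=n_iI$ satisfying Assumption 3.1, and a diagonal $Q$, such that $\Phi^2\le4$. However, every feasible point of (2) of the form $A_i=p_iQ/\sqrt{n_i}$, with scalars $p_i$, has objective at least $\frac14\sqrt{(d-1)/m}$.

The restricted form describes all scalar-weighted averages of the local estimates, including the uniform average and pooled least squares. Both propositions are proved in Appendix D.

## 6 Related Work

**Contribution bounding.** Epasto et al. (2020) is the closest earlier work. They already optimize over matrices with $AX=I$, adding Laplace noise calibrated to the range of the responses. Program (2) instead calibrates to the fluctuation of the data and optimizes the shape of the noise. Krichene et al. (2023) treat general convex losses and keep task membership private, and Cummings et al. (2022) also treat private sample sizes. Our floors are public. Chaudhuri et al. (2023) give minimax estimators of a scalar mean under unequal budgets.

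**Private regression.** Levy et al. (2021), Huang et al. (2023) and Sopa et al. (2026) privately average concentrated local statistics. Chen et al. (2025) characterize item-level regression for each covariate distribution, up to factors polynomial in $d$. They need no public floors, so neither result contains the other. Iterating on winsorized residuals is classical (Huber, 1981). Releasing a stable statistic after a private test is due to Dwork and Lei (2009). Our score $D$ adapts the multi-threshold scores of Brown et al. (2024), and the estimator of Theorem 3.3 is similar to the deletion-based mechanism of Ghazi et al. (2023).

**Factorization and fingerprinting.** For fixed $A$, optimizing $\Sigma$ in (2) gives a block version of the factorization norms used for linear queries (Edmonds et al., 2020). Nikolov and Tang (2024) show that such Gaussian mechanisms are nearly optimal for unbiased mean estimation. In regression, $A$ must be chosen as well. Fingerprinting lower bounds originate with Bun et al. (2014), and we use the score-based form of Kamath et al. (2019) and Cai et al. (2023).

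## 7 Conclusions

Up to the factors in Table 1, a matrix-weighted average of local estimates with shaped Gaussian noise is optimal among all user-level private estimators, and a convex program gives its error. Three questions remain. For designs with dominant users, our bounds differ by a power of $1/\varepsilon$ when $\varepsilon$ is small. We do not know whether WREN can be made polynomial-time under Assumption 3.1 alone. Finally, our results do not cover designs about which nothing is public.

## Appendix A. Proof of Theorem 3.2

*Outline.* Step 1 gives three properties of the norms. Step 2 shows that the iteration is stable near a regular dataset. Step 3 shows that a small score certifies such a dataset. Step 4 concludes.

Assumption 3.1 says that $V_i\preceq T$. Hence $\|H_{ji}\|\le1$ and $X_iPX=X_i$. Since $\sum_jw_j^2V_j\preceq T$, also $\|X_iP\|\le1$. Feasibility in (2) gives $\|B_i\|_F\le\sqrt2$.

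**Step 1: Properties of the Norms.**

**Lemma A.1.** The following hold.

(a) $\|\Sigma^{-1/2}A_iu\|\le\varepsilon_iN_i(u)$.

(b) $\|P_iu\|_*\le2w_iN_i(u)$.

(c) Under (1), with probability at least $48/49$, $N_i(y_i-X_iPy)\le\tau/4$ for all $i$.

*Proof.* Part (a) follows from the term $s=0$ of (4).

For (b), a chain starting at $j$ extends to a chain starting at $i$ that is one step longer. So $N_j(X_jP_iu)=w_iN_j(H_{ji}u)\le2w_iN_i(u)$.

For (c), $y_i-X_iPy=\xi_i-X_iP\xi$ is the image of $\xi$ under a map of norm at most $2$. Each term of depth $s$ therefore has the form $2^{-s}\|G\xi\|$ with $\|G\|_F\le3$. Let $t=\sqrt{2\log(50M)}$. By Lemma E.1, such a term exceeds $3(1+t)=\tau/4$ with probability at most $e^{-4^st^2/2}\le(50M)^{-(s+1)}$. Over all users there are $M^{s+1}$ terms of depth $s$, and $\sum_{s\ge0}50^{-(s+1)}=1/49$. ∎

**Step 2: Stability of the Iteration.**

Call $z$ *regular* if $N_j(z_j-X_jPz)\le\tau$ for all $j$.

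**Lemma A.2.** Let $y,y'$ differ only in block $i$. Suppose both agree with a regular $z$ outside a set $K\ni i$ with $w(K)\le1/16$. Then
$$\|\bar v-\bar v'\|_*\le17w_i\tau,\qquad\|\Sigma^{-1/2}A(\bar y-\bar y')\|\le8\tau\varepsilon_i .$$
Moreover, $\|P\bar y-\bar v\|_*\le\tau/4$ and $\|P\bar y'-\bar v'\|_*\le\tau/4$.

*Proof.* We first show that $\|v-Pz\|_*\le\rho$ throughout the run on $y$. The same argument applies to $y'$.

After line 1, let $x=\|Py-Pz\|_*$. For $j\in K$ we have $N_j(y_j-z_j)\le\rho+x+\tau$. Lemma A.1(b) gives $x\le2w(K)(2\rho+x)\le(2\rho+x)/8$, so $x\le\rho$.

Now suppose $\|v-Pz\|_*\le\rho$ with $\rho\ge\tau$. For $j\notin K$ we have $N_j(y_j-X_jv)\le\tau+\rho\le2\rho$, so $Y^\rho_j(y,v)=z_j$. For $j\in K$ we have $N_j(Y_j^\rho(y,v)-z_j)\le2\rho+\rho+\tau\le4\rho$. Hence
$$\|PY^\rho(y,v)-Pz\|_*\le8\rho\,w(K)\le\rho/2 .$$
This preserves the invariant. In particular, all iterates in line 3 are within $\tau$ of $Pz$.

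Next, let $v,v'$ both be within $\tau$ of $Pz$. Put $\Delta=\|v-v'\|_*$ and $E=Y^\tau(y,v)-Y^\tau(y',v')$. By the previous paragraph and Lemma E.3,

$$E_j=0\ \ (j\notin K),\qquad N_j(E_j)\le3\Delta\ \ (j\in K\setminus\{i\}),\qquad N_i(E_i)\le\Delta+4\tau.\tag{5}$$

Therefore $\|PE\|_*\le6w(K)\Delta+8w_i\tau\le\Delta/2+8w_i\tau$. The two runs enter line 3 at distance at most $2\tau$, so
$$\|\bar v-\bar v'\|_*\le2^{-L}\cdot2\tau+16w_i\tau\le17w_i\tau .$$
Applying (5) at $(\bar v,\bar v')$, together with Lemma A.1(a), gives
$$\|\Sigma^{-1/2}A(\bar y-\bar y')\|\le51w_i\tau\,\varepsilon(K)+4\tau\varepsilon_i=\tau\varepsilon_i\big(51w(K)+4\big)\le8\tau\varepsilon_i .$$

Finally, when the two datasets coincide, the bound $3\Delta$ also holds for block $i$. So $v\mapsto PY^\tau(y,v)$ contracts by a factor $1/2$ on the ball of radius $\tau$ around $Pz$. Comparing consecutive iterates gives $\|P\bar y-\bar v\|_*\le2^{-L}\cdot2\tau\le\tau/4$, and likewise for $y'$. ∎

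**Step 3: A Small Score Certifies Regularity.**

**Lemma A.3.** If $D(y)<\ell$, then $y$ agrees with a regular $z$ outside a set $K_0$ with $\varepsilon(K_0)<\ell$.

*Proof.* Since $D(y)<\ell$, we have $\|P\bar y-\bar v\|_*\le\tau/4$. Also, for some $t<1$, the set $K_0=\{j:N_j(y_j-X_j\bar v)>(1+t)\tau/4\}$ has $\varepsilon(K_0)<\ell$. Thus $w(K_0)<1/68$.

Put $z_j=X_j\bar v$ for $j\in K_0$, and $z_j=y_j$ otherwise. Then $N_j(z_j-X_j\bar v)\le\tau/2$ for all $j$. Outside $K_0$ we have $z_j=\bar y_j$, and on $K_0$ we have $N_j(z_j-\bar y_j)\le2\tau$. Hence $\|Pz-\bar v\|_*\le4\tau w(K_0)+\tau/4\le\tau/2$, and $z$ is regular. ∎

**Step 4: Privacy and Accuracy.**

Replacing the data of user $i$ changes only block $i$ of $y$. Let $y,y'$ be such a pair. If both scores equal $\ell$, their difference is zero.

Otherwise, say $D(y)<\ell$. Take $z$ and $K_0$ from Lemma A.3, and let $K=K_0\cup\{i\}$. Then $w(K)\le(\ell+1)/k\le1/16$, so Lemma A.2 applies. Both scores are therefore given by the displayed formula in line 4. For $j\ne i$, the residual norms in that formula differ between the runs by at most $17w_i\tau=68w_i\cdot\tau/4$. Replacing $t$ by $t+68w_i$, in either direction, gives
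$$|D(y)-D(y')|\le68\ell w_i+\varepsilon_i=2\varepsilon_i .$$
Lemma E.2, with $f=\Sigma^{-1/2}A\bar y$, $\kappa=4$, $m=\ell/2$ and $\lambda=8\tau$, now proves (i).

On the event of Lemma A.1(c), nothing is clipped, so $\bar v=Py$, $\bar y=y$ and $D(y)=0$. The test then fails with probability at most $\delta/2$. If it passes, the error is $A\xi+\sigma\Sigma^{1/2}g$. This vector has second moment at most $\|A\|_F^2+\sigma^2\operatorname{tr}\Sigma$. By Markov's inequality, the total failure probability is at most $1/49+\delta/2+1/25<0.1$. This proves (ii). ∎

## Appendix B. Proof of Theorem 3.3

Let $m=\lceil2\log(1/\delta)/\varepsilon\rceil$ and $s=4m$. Since $\log(1/\delta)>4$, we have $s\varepsilon'\le1$. Take a feasible point $(A,\Sigma,\{A^K\})$ for $\Psi(\varepsilon')$. It satisfies $\|\Sigma^{-1/2}(A-A^K)\|_F\le1$ whenever $|K|\le s$.

**Step 1: The Estimator.** Let $\tau'=1+\sqrt{2\log(50(M+1)^s)}$. Call $z$ *good* if $\|\Sigma^{-1/2}(A-A^K)z\|\le\tau'$ for all $|K|\le s$. The good set is closed and convex, and it contains $0$.

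Let $D(y)$ be the least number of blocks that must be changed to make $y$ good. Let $z(y)$ be a good point obtained by changing that many blocks. To fix the choice, take the first such set of blocks in a fixed order, and then the point of least norm. We run the mechanism of Lemma E.2 with $f(y)=\Sigma^{-1/2}Az(y)$, $\kappa=2/\varepsilon$ and $\lambda=2\tau'/\varepsilon$, and multiply its output by $\Sigma^{1/2}$.

**Step 2: Privacy.** For neighboring $y,y'$, we have $|D(y)-D(y')|\le1=\kappa\varepsilon/2$. Suppose the smaller score is below $2m$. Then $z(y)$ and $z(y')$ differ on a set $K$ of at most $(2m-1)+1+2m=s$ blocks. Since $A^K$ ignores these blocks, $A^Kz(y)=A^Kz(y')$. Both points are good, so $\|f(y)-f(y')\|\le2\tau'=\lambda\varepsilon$. Thus Lemma E.2 applies.

**Step 3: Accuracy.** Under (1), $(A-A^K)y=(A-A^K)\xi$. There are at most $(M+1)^s$ sets $K$. By Lemma E.1, $y$ is good with probability at least $49/50$, and then $z(y)=y$ and $D(y)=0$.

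As in Appendix A, with probability at least $0.9$ the error is at most $5\sqrt{\|A\|_F^2+\sigma'^2\operatorname{tr}\Sigma}$, where
$$\sigma'=4\tau'\sqrt{2\log(2/\delta)}/\varepsilon\le C\varepsilon^{-3/2}\log(1/\delta)\sqrt{\log(2M)} .$$
Taking the infimum over feasible points completes the proof. ∎

## Appendix C. Proof of Theorem 4.1

*Outline.* Step 1 extracts an unbiased linear estimator from an arbitrary accurate one. Step 2 shows that least squares remains accurate without any small group. Step 3 proves (3). Step 4 removes the prior.

We take $X_i=F_i$ and $y_i=b_i$, as Section 2.4 permits. Let $\hat\mu$ be private with respect to the responses, and suppose that $\mathbb P[\|\hat\mu-Q\theta\|\le r]\ge0.9$ for all $\theta$, where $0<r<\infty$.

Fix $\gamma>0$ and draw $\theta\sim N(0,\gamma^{-1}I)$. We record the prior as an extra block:
$$X_0=\sqrt\gamma\,I,\qquad\xi_0=-\sqrt\gamma\,\theta,\qquad y_0=X_0\theta+\xi_0=0 .$$
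In Steps 1–3, the stacks $X,y,\xi$ include block $0$. Then $y=X\theta+\xi$, and $\xi$ is a standard Gaussian vector that determines both $\theta$ and $y$.

Define $\psi(z)=\alpha(z)z$, where $\alpha(z)=(1+\|z\|^2/r^2)^{-1/2}$. Then $\|\psi\|\le r$ and

$$\nabla\psi=\alpha\,\big(I-\psi\psi^\top/r^2\big),\qquad\alpha^3I\preceq\nabla\psi\preceq I.\tag{6}$$

Let $\zeta=\hat\mu-Q\theta$ and $Z=\psi(\zeta)$. Set
$$J=\mathbb E\,\nabla\psi(\zeta),\qquad S=\mathbb E[ZZ^\top]+\frac{r^2}{q}I,\qquad A=J^{-1}\mathbb E[Z\xi^\top].$$
We have $\operatorname{tr}S\le2r^2$. Since $0.9\cdot2^{-3/2}>0.3$, accuracy and (6) give $0.3I\preceq J\preceq I$.

**Step 1: The Influences Sum to $Q$.**

**Lemma C.1.** $AX=Q$ and $\|A\|_F\le r/0.3$.

*Proof.* The joint density of $\theta$ and the data is proportional to $\exp(-\|y-X\theta\|^2/2)$. Its logarithmic gradient in $\theta$ is $X^\top\xi$. With the data and the estimator's coins held fixed, $Z$ is a bounded smooth function of $\theta$ with Jacobian $-\nabla\psi(\zeta)Q$. Integration by parts in $\theta$ gives $\mathbb E[Z\xi^\top]X=JQ$, so $AX=Q$.

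The coordinates of $\xi$ are orthonormal in $L^2$. Bessel's inequality therefore gives $\|\mathbb E[Z\xi^\top]\|_F^2\le\mathbb E\|Z\|^2\le r^2$. ∎

**Step 2: No Small Group Is Indispensable.**

Fix $K\subseteq[M]$ with $\varepsilon(K)\le1$. Let $\hat\mu'$ be the estimator's output, with fresh coins, after the responses of the users in $K$ are replaced by zeros. Put $\zeta'=\hat\mu'-Q\theta$ and $Z'=\psi(\zeta')$.

By group privacy, conditionally on $\xi$, the outputs $\hat\mu$ and $\hat\mu'$ are $(\varepsilon(K),\delta_K)$-close in the sense of Lemma E.4, where
$$\delta_K=e|K|\delta\le0.03\,\varepsilon(K)/q .$$

Let $V_{-K}=\gamma I+\sum_{j\in[M]\setminus K}V_j$. Define $O$ by $O_j=QV_{-K}^{-1}X_j^\top$ for $j\notin K$, including $j=0$, and $O_j=0$ for $j\in K$. Then $OX=Q$. Moreover, $OO^\top=QV_{-K}^{-1}Q^\top$ is the posterior covariance of $Q\theta$ given the data outside $K$.

**Lemma C.2.** $OO^\top\preceq256\,S$. In particular, $\|O\|_F\le23r$.

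*Proof.* Fix $u\ne0$ and let $\omega^2=u^\top Su$. When $\|\zeta\|\le r$, we have $|u^\top\zeta|\le\sqrt2\,|u^\top Z|$. By Chebyshev's inequality, $\mathbb P[|u^\top\zeta|\le5\omega]\ge0.9-2/25=0.82$. Group privacy then gives
$$\mathbb P[|u^\top\zeta'|\le5\omega]\ge(0.82-0.03)/e\ge1/4 .$$

Given the data outside $K$, the output $\hat\mu'$ is independent of $\theta$, and $u^\top Q\theta$ is Gaussian with standard deviation $\|O^\top u\|$. The same probability is therefore at most $10\omega/(\sqrt{2\pi}\,\|O^\top u\|)$. Hence $\|O^\top u\|\le16\omega$. ∎

**Step 3: Privacy Bounds the Influence of a Group.**

Let $\mathcal L=\ker X^\top$, and let $\mathcal L_K$ consist of the vectors in $\mathcal L$ that vanish on the blocks in $K$. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of $\mathcal L_K$ within $\mathcal L$. Define
$$A^K=A-(A-O)\Pi .$$
Since $\Pi X=0$, we have $A^KX=Q$. The rows of $A-O$ lie in $\mathcal L$, so the rows of $A^K-O=(A-O)(I-\Pi)$ lie in $\mathcal L_K$. Hence $A^K$ vanishes on $K$.

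**Lemma C.3 (Group fingerprinting lemma).** $\|S^{-1/2}J(A-A^K)\|_F\le114\,\varepsilon(K)$.

*Proof.* Let $G=S^{-1}J(A-A^K)$ and $\nu=\|S^{1/2}G\|_F$, so that $\nu$ is the quantity to be bounded. We have $G=G\Pi$. Since $S\succeq(r^2/q)I$, we also have $r\|G\|_F\le\sqrt q\,\nu$.

For $z\in\mathbb R^q$, define
$$W(z)=\psi(z-Q\theta)^\top G\xi-\big\langle G,\nabla\psi(z-Q\theta)\,O\big\rangle .$$
The function $W$ is determined by $\xi$. At the true output,

$$\mathbb E\,W(\hat\mu)=\langle G,J(A-O)\rangle=\langle G,J(A-O)\Pi\rangle=\nu^2.\tag{7}$$

We next evaluate $W$ at $\hat\mu'$. Split $\xi$ into the independent parts $g=\Pi\xi$ and $h=(I-\Pi)\xi$. For $j\in[M]\setminus K$ we have $y_j=\xi_j-X_j\xi_0/\sqrt\gamma$. Each coordinate of this vector is $c^\top\xi$ for some $c\in\mathcal L_K$, and so is a function of $h$. Consequently $Oy$ is a function of $h$, and $g$ is independent of $(h,\hat\mu')$.

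Condition on $(h,\hat\mu')$. Since $Q\theta=Oy-Oh-Og$, the map
$$f(g)=G^\top\psi(\hat\mu'-Oy+Oh+Og)=G^\top Z'$$
is a smooth vector field on the range of $\Pi$, with Jacobian $G^\top\nabla\psi(\zeta')O\Pi$. Thus $W(\hat\mu')=f(g)^\top g-\operatorname{div}f(g)$. Lemma E.5 gives $\mathbb E\,W(\hat\mu')=0$ and
$$\mathbb E\,W(\hat\mu')^2\le\mathbb E\|G^\top Z'\|^2+\mathbb E\|G^\top\nabla\psi(\zeta')O\|_F^2 .$$

For the first term, Lemma E.4(a), applied conditionally on $\xi$, gives
$$\mathbb E\|G^\top Z'\|^2\le e\,\mathbb E\|G^\top Z\|^2+\delta_Kr^2\|G\|_F^2\le3\nu^2 .$$
For the second term, (6) and Lemma C.2 give
$$\|G^\top\nabla\psi(\zeta')O\|_F\le\|G^\top O\|_F+\|G^\top Z'\|\,\|O\|/r\le16\nu+23\|G^\top Z'\| .$$
Therefore
$$\mathbb E|W(\hat\mu')|\le\big(3+(16+23\sqrt3)^2\big)^{1/2}\nu\le56\nu .$$

We also have $\sup_z|W(z)|\le r\|G\xi\|+23r\|G\|_F$, and the expectation of the right side is at most $24\sqrt q\,\nu$.

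Now apply Lemma E.4(b) conditionally on $\xi$ and take expectations. Using (7) and $e^x-1\le2x$ on $[0,1]$, we obtain
$$\nu^2\le2\varepsilon(K)\cdot56\nu+2\delta_K\cdot24\sqrt q\,\nu\le114\,\varepsilon(K)\,\nu .\qquad∎$$

**Step 4: Remove the Prior.**

Let $\Sigma=114^2J^{-1}SJ^{-1}$. By Lemma C.3, $\|\Sigma^{-1/2}(A-A^K)\|_F\le\varepsilon(K)$ for every $K$ with $\varepsilon(K)\le1$. Neither $A$ nor $\Sigma$ depends on $K$, and
$$\|A\|_F^2+\operatorname{tr}\Sigma\le(1+2\cdot114^2)\,r^2/0.09\le(540r)^2 .$$

The matrices $A$, $A^K$ and $\Sigma$ are bounded uniformly in $\gamma$, and $\Sigma\succeq(r^2/q)I$. So they all converge along some sequence $\gamma\to0$, and the limit of $\Sigma$ is positive definite. The terms $A_0X_0=\sqrt\gamma A_0$ and $A_0^KX_0=\sqrt\gamma A_0^K$ tend to zero. Deleting block $0$ from the limits therefore preserves unbiasedness, and it increases no norm. The result is feasible for $\Psi(\varepsilon)$, so $\Psi(\varepsilon)\le540r$. ∎

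## Appendix D. Proofs for Section 5

*Proof of Proposition 5.1.* The map $(A_i,\Sigma)\mapsto\operatorname{tr}(A_i^\top\Sigma^{-1}A_i)$ is jointly convex, so (2) is a convex program. Conjugating every $A_i$ and $\Sigma$ by the same diagonal sign matrix preserves feasibility and the objective. By averaging over all signs, we may take these matrices to be diagonal.

Entries of $A_i$ with $n_{ia}=0$ may be set to zero. Writing $(A_i)_{aa}=c_ap_{ia}/\sqrt{n_{ia}}$ and $\Sigma_{aa}=c_a^2s_a$ gives the first formula. In the special case, averaging over permutations of the tasks gives $p_{ia}=p_i$ and $s_a=s$. The least feasible $s$ is $d\max_ip_i^2/(n_i\varepsilon_i^2)$. ∎

*Proof of Proposition 5.2.* Let $h=d-1$ and $n=(h/m)^{3/2}$. Take $m$ heavy users with $n_i=n$ and $h$ light users with $n_i=1$. Let $Q=\operatorname{diag}(\sqrt{mn},1,\dots,1)$. Assumption 3.1 holds because $m\ge k$ and $n\ge1$.

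Give each heavy user $A_i=\operatorname{diag}(m^{-1/2},0,\dots,0)$ and each light user $A_i=\operatorname{diag}(0,1/h,\dots,1/h)$. Take $\Sigma=\operatorname{diag}(1/m,1/h,\dots,1/h)$. This point is feasible, with objective $3+1/m\le4$.

Now let $A_i=p_iQ/\sqrt{n_i}$ be feasible, so that $\sum_ip_i=1$. If the light users have total weight at least $1/2$, then
$$\|A\|_F^2\ge\frac{mn}{4h}=\tfrac14\sqrt{h/m}.$$
Otherwise some heavy user has $p_i\ge1/(2m)$. By Cauchy–Schwarz, $\operatorname{tr}A_i\le\sqrt{\operatorname{tr}\Sigma}\,\|\Sigma^{-1/2}A_i\|_F\le\sqrt{\operatorname{tr}\Sigma}$. Hence
$$\operatorname{tr}\Sigma\ge\frac{h^2}{4m^2n}=\tfrac14\sqrt{h/m}.\qquad∎$$

## Appendix E. Auxiliary Lemmas

The first lemma is Gaussian concentration for Lipschitz functions.

**Lemma E.1.** If $\xi$ is a centered Gaussian with covariance $\preceq I$, then $\mathbb P[\|G\xi\|>(1+t)\|G\|_F]\le e^{-t^2/2}$ for all $t\ge0$.

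**Lemma E.2 (Test and release).** Let $m\ge\kappa\log(1/\delta)$. Suppose that whenever $y,y'$ differ only in block $i$:

- $|D(y)-D(y')|\le\kappa\varepsilon_i/2$;
- if $\min\{D(y),D(y')\}<2m$, then $\|f(y)-f(y')\|\le\lambda\varepsilon_i$.

Consider the mechanism that outputs $f(y)+2\lambda\sqrt{2\log(2/\delta)}\,g$, with $g$ standard Gaussian, if $D(y)+\mathrm{Lap}(\kappa)\le m$, and outputs $0$ otherwise. It is $(\varepsilon,\delta)$-private. When $D(y)=0$, the test fails with probability at most $\delta/2$.

*Proof.* Each tail of $\mathrm{Lap}(\kappa)$ beyond $m$ has mass at most $\delta/2$, which gives the last claim. If both scores are at least $2m$, then both outputs equal $0$ with probability at least $1-\delta/2$, and the privacy inequality follows.

Otherwise the output is a function of two independent releases. For this pair of inputs, the noisy score satisfies the $(\varepsilon_i/2,0)$ guarantee of the Laplace mechanism. The noisy value of $f$ satisfies the $(\varepsilon_i/2,\delta)$ guarantee of the Gaussian mechanism (Dwork and Roth, 2014, Theorems 3.6 and A.1). Basic composition completes the proof. ∎

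**Lemma E.3.** For any norm $N$ and any $\rho>0$, the map $u\mapsto u\min\{1,\rho/N(u)\}$ is $2$-Lipschitz in $N$.

*Proof.* Let $N(u)\ge N(u')$, and let $\beta\le\beta'\le1$ be the two multipliers. Then $\beta u-\beta'u'=\beta(u-u')-(\beta'-\beta)u'$. Since $\beta'N(u')\le\beta N(u)$, we have $(\beta'-\beta)N(u')\le\beta(N(u)-N(u'))\le N(u-u')$. ∎

**Lemma E.4.** Call $U,U'$ $(a,b)$-close if $\mathbb P[U\in E]\le e^a\mathbb P[U'\in E]+b$ for all events $E$, and the same holds with $U$ and $U'$ exchanged. For such $U,U'$ and any function $W$ with $|W|\le B$:

(a) if $W\ge0$, then $\mathbb EW(U)\le e^a\,\mathbb EW(U')+bB$;

(b) in general, $\mathbb EW(U)\le\mathbb EW(U')+(e^a-1)\,\mathbb E|W(U')|+2bB$.

*Proof.* For (a), integrate the inequality for the events $\{W>t\}$ over $t\in[0,B]$. For (b), apply (a) to the positive part of $W$. Apply it with the roles exchanged to the negative part, and use $1-e^{-a}\le e^a-1$. ∎

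**Lemma E.5 (Stein's identities; see Bellec and Zhang, 2021).** Let $g$ be a standard Gaussian vector in a Euclidean space. Let $f$ be a smooth vector field on that space, with $f$ and $\nabla f$ bounded. Then $f(g)^\top g-\operatorname{div}f(g)$ has mean zero, and its second moment equals
$$\mathbb E\|f(g)\|^2+\mathbb E\operatorname{tr}\big((\nabla f(g))^2\big)\ \le\ \mathbb E\|f(g)\|^2+\mathbb E\|\nabla f(g)\|_F^2 .$$
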